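\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Banach Spaces in Which the Regular Chain Rule for Convex Costs Is Exact Almost Everywhere, with Applications to Marginal Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
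\maketitle

\begin{abstract}
\noindent Hai, Lara, and Mordukhovich obtained exact formulas for regular subgradients of marginal functions and compositions under a metric qualification condition. We determine the Banach decision spaces $Y$ in which this condition can be omitted at almost every value of a finite-dimensional parameter. They are exactly the spaces in which uniformly bounded martingales are almost surely weakly Cauchy. This class contains all Asplund spaces and all spaces with the Radon--Nikod\'ym property. In such a space the formulas hold, outside a null set of parameters, whenever the constraint mapping is semilocally nearly-isolated calm and the cost has a regular subgradient at the solution. In every other Banach space we construct a Lipschitzian convex function and a Lipschitzian curve for which the chain rule fails on a set of positive measure. In $L^1$ it can fail at every point of an interval.\\[1ex]
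\noindent{\small{\bf Keywords}: Variational analysis, marginal functions, regular subgradients, metric qualification conditions, chain rules, vector-valued martingales}
\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns the {\em marginal function} and the {\em solution mapping}
\begin{equation}\label{mu}
\mu(x):=\inf\big\{\varphi(x,y)\;\big|\;y\in G(x)\big\},\qquad
M(x):=\big\{y\in G(x)\;\big|\;\varphi(x,y)=\mu(x)\big\}
\end{equation}
of a parametric problem with cost $\varphi\colon X\times Y\to\bar\R:=(-\infty,\infty]$ and constraint mapping $G\colon X\rightrightarrows Y$. Extending the work of Mordukhovich, Nam, and Yen \cite{MNY} to nondifferentiable costs, Hai, Lara, and Mordukhovich \cite[Theorem~4.4]{HLM} proved for $\bar y\in M(\bar x)$ the {\em exact formulas}
\begin{align}
\hp\mu(\bar x)&=\bigcup_{(x^*,y^*)\in\hp\varphi(\bar x,\bar y)}\big[x^*+\widehat D^*G(\bar x,\bar y)(y^*)\big],\label{F1}\\
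\hp^\infty\mu(\bar x)&=\bigcup_{(x^*,y^*)\in\hp^\infty\varphi(\bar x,\bar y)}\big[x^*+\widehat D^*G(\bar x,\bar y)(y^*)\big].\label{F2}
\end{align}
For a calm single-valued mapping $g$ they deduced the {\em chain rule} \cite[Theorem~5.4]{HLM}
\begin{equation}\label{CR}
\hp(h\circ g)(\bar x)=\bigcup_{y^*\in\hp h(g(\bar x))}\hp\la y^*,g\ra(\bar x).
\end{equation}
These results hold in all normed spaces. Besides a calmness assumption, they require a {\em metric qualification condition}, which is itself an intersection rule for regular subgradients of distance functions.

That condition cannot be omitted at a prescribed point. Indeed, \eqref{CR} fails at the origin for $h(y_1,y_2)=|y_1|+y_2$ and $g(x)=(x,-|x|)$. But if the spaces are finite-dimensional, $h$ is convex and finite, and $g$ is Lipschitzian, then Rademacher's theorem gives \eqref{CR} almost everywhere. We ask how far this improvement extends: {\em for which Banach spaces $Y$ is the qualification condition superfluous at almost all $\bar x\in\R^n$}?

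The Radon--Nikod\'ym property (RNP) is the natural guess. Chain rules valid almost everywhere, such as those in \cite{ADM,Br,KM}, start from a derivative of the inner mapping, and the RNP is equivalent to the a.e.\ differentiability of Lipschitzian curves \cite[Chapter~5]{BL}. However, \eqref{CR} involves only the scalarizations of $g$, and it holds almost everywhere in $c_0$, where a Lipschitzian curve may be nowhere differentiable. The difficulty is that the relevant functional $y^*$ moves with $\bar x$.

Our main result, Theorem~\ref{thm:main}, answers the question. The rule \eqref{CR} holds almost everywhere for all Lipschitzian convex $h\colon Y\to\R$ and all Lipschitzian $g\colon\R\to Y$ {\em if and only if uniformly bounded martingales in $Y$ are almost surely weakly Cauchy}. In that case, for arbitrary $\varphi$ and $G$ with $X=\R^n$, formulas \eqref{F1} and \eqref{F2} hold outside a null set of parameters, provided that $G$ is semilocally nearly-isolated calm at $(\bar x,\bar y)$ and $\hp\varphi(\bar x,\bar y)\ne\emptyset$. Most of the work goes into necessity, which requires a convex counterexample in {\em every} space outside this class.

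Section~\ref{sec:2} collects the definitions and introduces {\em oscillating systems}, which turn out to be the only obstruction. Section~\ref{sec:3} proves the exact formulas when this obstruction is absent and shows that the remaining assumptions cannot be dropped.

Section~\ref{sec:4} turns an oscillating system into a Lipschitzian curve that has a scalarization with a concave kink at almost every point. The tools are Ramsey's theorem, a cancellation between two copies of the system, and a random construction. Section~\ref{sec:5} bends this curve into convex position and completes the characterization.

Section~\ref{sec:6} gives a short counterpart for infinite-dimensional parameters, with Baire category in place of measure. Section~\ref{sec:7} lists two remaining questions.

\section{Preliminaries and Basic Definitions}\label{sec:2}

Throughout, $Y$ is a real Banach space. Except in Section~\ref{sec:6}, $X=\R^n$. For a function $f$ finite at $\bar x$, the {\em regular subdifferential} is
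\[
\hp f(\bar x):=\Big\{x^*\;\Big|\;\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)-\la x^*,x-\bar x\ra}{\|x-\bar x\|}\ge0\Big\}.
\]
For convex $f$ it is the subdifferential of convex analysis. The {\em regular normal cone} $\widehat N(\bar x;S)$ is the regular subdifferential of the indicator function of $S$; it is a convex cone. The {\em singular regular subdifferential} and the {\em regular coderivative} are
\begin{align*}
\hp^\infty f(\bar x)&:=\big\{x^*\;\big|\;(x^*,0)\in\widehat N\big((\bar x,f(\bar x));\epi f\big)\big\},\\
\widehat D^*G(\bar x,\bar y)(y^*)&:=\big\{x^*\;\big|\;(x^*,-y^*)\in\widehat N\big((\bar x,\bar y);\gph G\big)\big\}.
\end{align*}
For Lipschitzian single-valued $g$ we have $\widehat D^*g(\bar x)(y^*)=\hp\la y^*,g\ra(\bar x)$.

Two sets $S_1,S_2$ satisfy the metric qualification condition $(Q_1)$ at a common point if $d(\cdot,S_1\cap S_2)\le a\,d(\cdot,S_1)+a\,d(\cdot,S_2)$ near that point for some $a>0$. They satisfy $(Q_2)$ for $\hp$ if $\hp d(\cdot,S_1\cap S_2)\subset a\,\hp d(\cdot,S_1)+a\,\hp d(\cdot,S_2)$ at that point for some $a>0$. The condition imposed in \cite{HLM} for \eqref{F1}--\eqref{CR} is $(Q_2)$ for the sets $\epi\varphi$ and $\gph G\times\R$.

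We use the following two assumptions from \cite{HLM} at a point $(\bar x,\bar y)\in\gph G$.
\begin{description}
\item[\bf(a)] $G$ is {\em semilocally nearly-isolated calm}: there are $L,\gamma>0$ such that $\|y-\bar y\|\le L\|x-\bar x\|$ whenever $y\in G(x)$ and $0<\|x-\bar x\|<\gamma$.
\item[\bf(b)] $G$ is {\em locally nearly-isolated calm}, i.e., the same inequality holds under the additional restriction $\|y-\bar y\|<\gamma$. Moreover, for every $\varepsilon>0$ the infimum in \eqref{mu} is unchanged by the constraint $\|y-\bar y\|<\varepsilon$ when $x$ is sufficiently close to $\bar x$.
\end{description}

\begin{definition}[\bf weak Cauchy martingale property]
The space $Y$ has the {\em weak Cauchy martingale property} (WCM) if for every uniformly bounded martingale $(W_m)$ of Bochner integrable $Y$-valued functions there is one null set outside of which $\la y^*,W_m\ra$ converges for all $y^*\in Y^*$. A mapping $g\colon\R^n\to Y$ is {\em scalarly differentiable} at $x$ if $\la y^*,g\ra$ is differentiable at $x$ for all $y^*\in Y^*$.
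\end{definition}

Almost sure weak convergence of vector-valued martingales was studied by Davis, Ghoussoub, Johnson, Kwapie\'n, and Maurey \cite{DGJKM}. We claim no novelty for the property itself; the abbreviation is only for convenience.

A {\em positive set} is a bounded Borel subset $A$ of a Euclidean space with Lebesgue measure $|A|>0$. The mean value over $A$ is denoted by $\avg_A$. A {\em partition} of $A$ is a countable family of disjoint positive subsets that covers $A$ up to a null set. We often use {\em exhaustion}: if every positive subset of $A$ contains a positive set with a given property, then $A$ has a partition into such sets.

\begin{definition}[\bf thick sets and oscillating systems]\label{def:sys} Let $\Omega$ be a positive set.
\begin{description}
\item[\bf(i)] A Borel set $H\subset\Omega^N$ is {\em thick} in $\Omega$ if $|H\cap A^N|>0$ for every positive $A\subset\Omega$.
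\item[\bf(ii)] A {\em system} in $Y$ over $\Omega$ consists of a separable closed subspace $Y_0\subset Y$, a bounded linear operator $T\colon L^1(\Omega)\to Y_0$, and a bounded weak$^*$ Borel mapping $\sigma\colon\Omega\to Y_0^*$. Its {\em kernel} is a bounded Borel function $k$ on $\Omega^2$ such that
\[
\la\sigma(t),Tf\ra=\int_\Omega k(s,t)f(s)\,ds\quad\mbox{for all }\;t\in\Omega,\ f\in L^1(\Omega).
\]
\item[\bf(iii)] A system is {\em oscillating} if there are $\lambda_0<\lambda_1$ such that both $\{k<\lambda_0\}$ and $\{k>\lambda_1\}$ are thick in $\Omega$.
\end{description}
\end{definition}

A kernel is unique up to a null set. It exists because we can take
\[
k(s,t):=\limsup_{m\to\infty}|Q_m(s)|^{-1}\la\sigma(t),T\one_{Q_m(s)\cap\Omega}\ra,
\]
where $Q_m(s)$ is the dyadic cube of generation $m$ containing $s$. A system and its kernel can be restricted to any positive subset of $\Omega$.

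We end this section with two lemmas on subgradients. The first is \cite[Theorem~3.3(ii)]{HLM} and needs no qualification condition. The second is well known.

\begin{lemma}[\bf lower estimate]\label{lem:lower}
Let $\mu(\bar x)$ be finite, let $\bar y\in M(\bar x)$, and let {\rm(a)} or {\rm(b)} hold. Then the inclusion ``$\supset$'' holds in \eqref{F1}.
\end{lemma}

\begin{lemma}[\bf uniqueness of subgradients]\label{lem:unique}
For any $f\colon\R^n\to[-\infty,\infty]$, the points at which $f$ is finite and has two distinct regular subgradients form a null set.
\end{lemma}

\begin{proof}
For each such point $x$ there are rational vectors $p\ne q$ and $j\in\mathbb N$ with
\[
f(u)-f(x)\ge\max\{\la p,u-x\ra,\la q,u-x\ra\}-\tfrac14\|p-q\|\,\|u-x\|\quad\mbox{if }\;\|u-x\|<1/j.
\]
Suppose that $x$ and $u$ have the same triple $(p,q,j)$ and $\|u-x\|<1/j$. Adding the two inequalities gives $|\la p-q,u-x\ra|\le\frac12\|p-q\|\,\|u-x\|$. Hence the points with a given triple lie locally in a Lipschitzian graph over $(p-q)^\perp$.
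\end{proof}

\section{Exact Calculations without Qualification Conditions}\label{sec:3}

We first show that, in the absence of oscillating systems, the exceptional sets in the theorems of Doob and Rademacher can be chosen independently of the functional.

\begin{lemma}[\bf spaces without oscillating systems]\label{lem:no-osc}
If there is no oscillating system in $Y$, then:
\begin{description}
\item[\bf(i)] Every Lipschitzian $g\colon\R^n\to Y$ is scalarly differentiable almost everywhere.
\item[\bf(ii)] $Y$ has the WCM.
\end{description}
\end{lemma}

\begin{proof}
Consider any system, a positive set $A\subset\Omega$, and $\varepsilon>0$. No restriction of the system is oscillating. So for each integer $j$ we can shrink $A$ to a positive set such that either $k\ge j\varepsilon$ a.e.\ on $A^2$ or $k\le(j+1)\varepsilon$ a.e.\ on $A^2$. Since $k$ is bounded, finitely many steps achieve this for all $j$. Let $p$ be the least multiple of $\varepsilon$ that exceeds the essential infimum of $k$ on $A^2$. Then
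\begin{equation}\label{const}
|k-p|\le\varepsilon\quad\mbox{a.e.\ on }A^2.
\end{equation}
By exhaustion, $\Omega$ has a partition into sets $A$ satisfying \eqref{const} with constants $p=p(A)$. One partition can serve finitely many systems over $\Omega$.

To prove (i), let $Y_0$ be the closed span of $g(\R^n)$. Its dual ball $\mathbb B^*$ is weak$^*$ compact and metrizable. The pairs $(x,y^*)\in\R^n\times\mathbb B^*$ such that $\la y^*,g\ra$ is not differentiable at $x$ form a Borel set. Suppose that its projection to $\R^n$ is not null. The Jankov--von Neumann theorem \cite[Theorem~18.1]{Ke} then gives a positive set $\Omega$ and a Borel mapping $\sigma\colon\Omega\to\mathbb B^*$ such that $f_x:=\la\sigma(x),g\ra$ is not differentiable at $x$ for any $x\in\Omega$.

The formulas $T_if:=-\int g\,\partial_if$ on test functions extend to bounded operators $L^1(\R^n)\to Y_0$ with $T_i^*y^*=\partial_i\la y^*,g\ra$. Apply \eqref{const} to these $n$ operators and $\sigma$. We obtain a partition of $\Omega$ into sets $A$, with vectors $p=p(A)$, such that $\|\nabla f_x-p\|\le\varepsilon$ a.e.\ on $A$ for a.e.\ $x\in A$. Let such an $x$ be a density point of $A$. The functions
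\[
u\mapsto r^{-1}\big[f_x(x+ru)-f_x(x)\big]-\la p,u\ra
\]
are equi-Lipschitzian. On each ball, their gradients exceed $\varepsilon$ in norm only on a set whose measure tends to zero as $r\downarrow0$. All their locally uniform limits as $r\downarrow0$ are therefore $\varepsilon$-Lipschitzian, and so
\[
\limsup_{u\to x}\frac{|f_x(u)-f_x(x)-\la p,u-x\ra|}{\|u-x\|}\le\varepsilon.
\]
Taking $\varepsilon=1/j$ for all $j$ shows that $f_x$ is differentiable at $x$ for a.e.\ $x\in\Omega$, a contradiction.

To prove (ii), let $(W_m)$ be a uniformly bounded martingale with values in a separable closed subspace $Y_0$. The sequences that are not weakly Cauchy form an analytic subset of $Y_0^{\mathbb N}$. The assertion thus depends only on the law of $(W_m)$, and we may assume that the $W_m$ are Borel functions on $[0,1]$ with their natural filtration $(\mathcal F_m)$. If the assertion fails, the same selection theorem gives a positive set $\Omega$ and a Borel mapping $\sigma\colon\Omega\to\mathbb B^*$ such that $\la\sigma(t),W_m(t)\ra$ diverges for all $t\in\Omega$.

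For $f\in L^1(0,1)$ and $l>m$ we have
\[
\int f\,(W_l-W_m)=\int\big(\E[f|\mathcal F_l]-\E[f|\mathcal F_m]\big)W_l.
\]
Hence $Tf:=\lim_m\int fW_m$ defines a bounded operator. Each $T^*y^*$ is $\mathcal F_\infty$-measurable, and $\la y^*,W_m\ra=\E[T^*y^*|\mathcal F_m]$. Take $A$ and $p$ from the partition \eqref{const} for this system, and put
\[
V:=\big\{y^*\in\mathbb B^*\;\big|\;|T^*y^*-p|\le\varepsilon\mbox{ a.e.\ on }A\big\},\qquad A':=\big\{\E[\one_A|\mathcal F_\infty]>0\big\}.
\]
For a.e.\ $t\in A$ we have $\sigma(t)\in V$ and $t\in A'$. For $y^*\in V$ the inequality $|T^*y^*-p|\le\varepsilon$ holds a.e.\ on $A'$ by $\mathcal F_\infty$-measurability. Therefore
\[
|\la y^*,W_m\ra-p|\le\varepsilon+(\|T\|+|p|)\,\E[1-\one_{A'}|\mathcal F_m]\quad\mbox{a.e.}
\]
A countable weak$^*$ dense subset of $V$ gives one null set for all $y^*\in V$. The conditional expectation tends to zero a.e.\ on $A'$. So the upper and lower limits of $\la\sigma(t),W_m(t)\ra$ differ by at most $2\varepsilon$ for a.e.\ $t\in\Omega$. Since $\varepsilon$ is arbitrary, this is a contradiction.
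\end{proof}

The next theorem requires no measurability or semicontinuity of the data.

\begin{theorem}[\bf exact formulas almost everywhere]\label{thm:exact}
Suppose that every Lipschitzian mapping $\R^n\to Y$ is scalarly differentiable almost everywhere. For any $\varphi\colon\R^n\times Y\to\bar\R$ and $G\colon\R^n\rightrightarrows Y$ there is a null set $Z\subset\R^n$ such that \eqref{F1} and \eqref{F2} hold whenever
\[
\bar x\notin Z,\qquad\mu(\bar x)\in\R,\qquad\bar y\in M(\bar x),\qquad\hp\varphi(\bar x,\bar y)\ne\emptyset,
\]
and either {\rm(a)} holds, or {\rm(b)} holds and $Y$ is separable.
\end{theorem}

\begin{proof}
Discard the null set given by Lemma~\ref{lem:unique} for $\mu$. Let $P$ consist of the remaining points $x$ for which some $y(x)\in M(x)$ satisfies the assumptions but violates \eqref{F1} or \eqref{F2}. We must show that $P$ is null.

Split $P$ into countably many sets $P'$ with the following properties. The same one of (a), (b) holds at all $(x,y(x))$ with $x\in P'$, with common constants $L,\gamma$. The diameter of $P'$ is less than $\gamma$. In case (b) the diameter of $y(P')$ is also less than $\gamma$, which separability permits. Then $y(\cdot)$ is $L$-Lipschitzian on $P'$. A Lipschitzian mapping from a subset of $\R^n$ to a Banach space has a Lipschitzian extension to $\R^n$ \cite{JLS}; let $g$ be such an extension.

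Suppose that $P'$ is not null. Choose $x\in P'$ that is a density point of the closure of $P'$ and a point of scalar differentiability of $g$. Then $d(u,P'\setminus\{u\})=o(\|u-x\|)$, and this distance vanishes at $u=x$. Let $(u,v)\in\gph G$ be close to $(x,y(x))$. Applying nearly-isolated calmness at the points $(u',y(u'))$ with $u'\in P'\setminus\{u\}$ close to $u$, we get
\[
\|v-g(u)\|\le(L+\Lip g)\,d(u,P'\setminus\{u\})=o(\|u-x\|).
\]
It follows that $\nabla\la y^*,g\ra(x)\in\widehat D^*G(x,y(x))(y^*)$ for every $y^*\in Y^*$. Thus the right-hand side of \eqref{F1} is nonempty. By Lemmas~\ref{lem:lower} and \ref{lem:unique}, both sides of \eqref{F1} are the same singleton.

Regular normal cones are convex. Hence each side of \eqref{F1} is stable under adding an element of the corresponding side of \eqref{F2}. Both sides of \eqref{F2} contain $0$, so both equal $\{0\}$. This contradicts $x\in P$.
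\end{proof}

\begin{example}[\bf the remaining assumptions are essential]\label{ex:ess}
In each case below $X=\R$, $Y$ is a Hilbert space, and $\mu\equiv0$. For every $\bar x$ the right-hand side of \eqref{F1} is empty at the indicated solution.

\smallskip\noindent$\bullet$ {\em Subdifferentiability of the cost.} Take $Y=\R$, $G\equiv\{0\}$, $\varphi(x,y)=-|y|$, and $\bar y=0$.

\smallskip\noindent$\bullet$ {\em Upper Lipschitzian selections.} In \cite{HLM} such a selection of $M$ may replace (a) and (b). Here it may not. Take $Y=\R^2$, $G\equiv\{y\mid y_2\ge-|y_1|\}$, and $\varphi(x,y)=y_2+2|y_1|$. Then $M\equiv\{0\}$. The only regular normal to $\gph G$ at $(\bar x,0)$ is zero, while every subgradient of $\varphi$ has last component $1$.

\smallskip\noindent$\bullet$ {\em Separability in case} (b). Let $(e_r)_{r\in\R}$ be the unit vectors of $\ell^2(\R)$, and let $Y=\ell^2(\R)\times\R$. Put $G(x):=\{(e_r,-|x-r|)\mid r\in\R\}$ and $\varphi(x,(e_r,v)):=v+|x-r|$, with $\varphi:=\infty$ elsewhere. At $\bar y=(e_{\bar x},0)$ condition (b) holds and $\hp\varphi(\bar x,\bar y)\ne\emptyset$. Every subgradient has last component $1$, so the corresponding coderivative value is $\hp(-|\cdot|)(0)=\emptyset$.
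\end{example}

\section{From Oscillating Systems to Curves with Kinks}\label{sec:4}

Nondifferentiability of scalarizations is not enough to refute \eqref{CR}. If $h$ is convex and $y^*\in\hp h(g(t))$, then $\la y^*,g\ra$, shifted by a constant, touches $h\circ g$ from below at $t$. We therefore need scalarizations that are nondifferentiable at $t$ and yet lie below a line to first order. We obtain them by first cancelling the oscillation of the kernel and then restoring it at rare scales with a chosen sign.

\begin{lemma}[\bf boxes and products]\label{lem:thick}
Let $H,H'\subset\Omega^N$ be thick in $\Omega$.
\begin{description}
\item[\bf(i)] Let $A\subset\Omega$ be positive and let $\eta,q_1,\dots,q_N>0$. There are disjoint positive sets $C_i\subset A$, with measures proportional to the $q_i$, such that $H$ contains all but a fraction $\eta$ of $C_1\times\dots\times C_N$.
\item[\bf(ii)] Let $A\subset\Omega^2$ be positive. The tuples with $(t_i)\in H$, $(t_i')\in H'$, and $(t_i,t_j')\in A$ for all $i,j$ form a set of positive measure.
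\end{description}
\end{lemma}

\begin{proof}
For (i), choose a density point of $H\cap A^N$ with distinct entries. Take disjoint cubes $Q_i$ of a small common volume $v$ centered at these entries. Then $|\prod Q_i\setminus(H\cap A^N)|=o(v^N)$. In particular $|Q_i\cap A|\ge v/2$ for small $v$. Any Borel sets $C_i\subset Q_i\cap A$ with $|C_i|=q_iv/(2\max_jq_j)$ will do.

For (ii), let $A_t:=\{t'\mid(t,t')\in A\}$. Whenever $|A_t|>0$, there is a rational cube $Q$ with $|Q\setminus A_t|<|Q|/N$. One cube serves for all $t$ in some positive set $A_0$. For each $(t_i)\in H\cap A_0^N$ the set $A':=\bigcap_iA_{t_i}$ is positive, so $|H'\cap(A')^N|>0$. Now apply Fubini's theorem.
\end{proof}

\begin{lemma}[\bf homogeneous configurations]\label{lem:ramsey}
For every bounded Borel function $k$ on $\Omega^2$ there are bounded Borel functions $\alpha,\beta$ on $\Omega$ such that, for all $N\ge2$ and $\eta>0$, the set $H_{N,\eta}$ of tuples $(t_1,\dots,t_N)$ satisfying
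\[
|k(t_i,t_j)-\alpha(t_j)|<\eta\ \mbox{ for }i<j,\qquad|k(t_i,t_j)-\beta(t_j)|<\eta\ \mbox{ for }i>j
\]
is thick in $\Omega$.
\end{lemma}

\begin{proof}
For a closed square $\Sigma\subset\R^2$, let $H_N(\Sigma)$ be the set of $N$-tuples such that $(k(t_i,t_j),k(t_j,t_i))\in\Sigma$ for all $i<j$. Call a positive set $A$ {\em $\Sigma$-homogeneous} if $H_N(\Sigma)\cap A^N$ is thick in $A$ for every $N$. The set $\Omega$ is homogeneous for a large square.

Let $A$ be $\Sigma$-homogeneous, and let $\Sigma_1,\dots,\Sigma_4$ be the closed quarters of $\Sigma$. We claim that every positive subset of $A$ contains a $\Sigma_l$-homogeneous set for some $l$. Otherwise four successive shrinkings give a positive set $A'\subset A$ and integers $N_l$ such that every $H_{N_l}(\Sigma_l)\cap(A')^{N_l}$ is null. By Ramsey's theorem, for large $N$ each tuple in $H_N(\Sigma)$ has a subtuple in some $H_{N_l}(\Sigma_l)$. Then $H_N(\Sigma)\cap(A')^N$ is null, a contradiction.

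Exhaustion now gives successively finer partitions of $\Omega$ into homogeneous sets, where the square of each set is a quarter of the square of its parent. For a.e.\ $t$, the squares of the sets containing $t$ shrink to a point $(\alpha(t),\beta(t))$. Put $\alpha=\beta=0$ elsewhere. Every positive set meets, in positive measure, a member of one of these partitions whose square has side less than $\eta$. This proves the thickness of $H_{N,\eta}$.
\end{proof}

The difference $\alpha-\beta$ need not vanish, as the kernel $\sgn(s-t)$ shows. The next lemma removes it by combining two copies of the system.

\begin{lemma}[\bf cancellation]\label{lem:cancel}
Suppose that there is an oscillating system in $Y$. Then there are a system $(Y_0,\widetilde T,\widetilde\sigma)$ over a positive set $\widetilde\Omega$ with kernel $\widetilde k$, a bounded Borel function $a$ on $\widetilde\Omega$, a number $c>0$, and partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\widetilde\Omega$ such that $\kappa(z,w):=\widetilde k(z,w)-a(w)$ has the following properties:
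\begin{description}
\item[\bf(i)] Every $A\in\mathcal P_m$ has diameter at most $2^{-m}$, and $\avg_{A\times A}|\kappa|\le2^{-m}$.
\item[\bf(ii)] Every $A\in\mathcal P_m$ is partitioned into sets $B\cup D$, with $B$ and $D$ disjoint, such that
\[
|B|=m|D|\quad\mbox{and}\quad\avg_{B\times D}(c-\kappa)^+\le2^{-m}.
\]
Each member of $\mathcal P_{m+1}$ is contained in one of these sets $B$ or $D$.
\end{description}
\end{lemma}

\begin{proof}
Take an oscillating system as in Definition~\ref{def:sys}, and take $\alpha,\beta$ from Lemma~\ref{lem:ramsey}. After restricting $\Omega$, and changing the sign of $\sigma$ if necessary, we have $\alpha\le(\lambda_0+\lambda_1)/2$ on $\Omega$. Put $c:=(\lambda_1-\lambda_0)/4$. Then the set
\[
H^+:=\big\{(s,t)\;\big|\;k(s,t)>\alpha(t)+2c\big\}\supset\{k>\lambda_1\}
\]
is thick. Put $\theta:=\alpha-\beta$ and
\[
\widetilde\Omega:=\big\{(t,t')\in\Omega^2\;\big|\;|\theta(t)|\le|\theta(t')|\big\},\qquad b(t,t'):=-\theta(t)/\theta(t'),
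\]
with $0/0:=0$. The set $\widetilde\Omega$ is positive. On it we have $|b|\le1$ and $\theta(t)+b(t,t')\theta(t')=0$. For $f\in L^1(\widetilde\Omega)$ with marginals $f_1,f_2\in L^1(\Omega)$, and for $w=(t,t')$, define
\begin{gather*}
\widetilde Tf:=T(f_1+f_2),\qquad\widetilde\sigma(w):=\sigma(t)+b(w)\sigma(t'),\\
a(w):=\alpha(t)+k(t',t)+b(w)\big[\alpha(t')+k(t,t')\big].
\end{gather*}
For $z=(s,s')$ this gives
\begin{equation}\label{kappa}
\begin{split}
\kappa(z,w)={}&\big[k(s,t)-\alpha(t)\big]+b(w)\big[k(s',t')-\alpha(t')\big]\\
&+\big[k(s',t)-k(t',t)\big]+b(w)\big[k(s,t')-k(t,t')\big].
\end{split}
\end{equation}

Let $A\subset\widetilde\Omega$ be positive and let $\eta>0$. Shrink $A$ so that each of the functions $(t,t')\mapsto k(t,t')$ and $(t,t')\mapsto k(t',t)$ varies by less than $\eta$ on $A$. Consider points $z_i=(t_i,t_i')$ given by Lemma~\ref{lem:thick}(ii). Since $(t_i,t_j')\in A$ for all $i,j$, the last two brackets in \eqref{kappa} are smaller than $\eta$ in absolute value at every pair $(z_i,z_j)$.

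First take $H=H'=H_{N,\eta}$. The first line of \eqref{kappa} at $(z_i,z_j)$ is within $2\eta$ of $0$ if $i<j$. If $i>j$, it is within $2\eta$ of $-\theta(t_j)-b(z_j)\theta(t_j')$, which is also $0$. Hence the set
\begin{equation}\label{neutral}
\big\{(z_1,\dots,z_N)\;\big|\;|\kappa(z_i,z_j)|<4\eta\mbox{ for all }i\ne j\big\}
\end{equation}
is thick in $\widetilde\Omega$ for all $N$ and $\eta$. Next take $H=H^+$ and $H'=H_{2,\eta}$ with $\eta=c/3$. Then $\kappa(z_1,z_2)>2c-3\eta=c$, so $\{\kappa>c\}$ is thick as well.

Let $\Gamma:=\sup|\kappa|$. Apply Lemma~\ref{lem:thick}(i) to \eqref{neutral} with equal weights. Inside any positive set, which we may first shrink to a small diameter, we find $A=\bigcup_iC_i$ with
\[
\avg_{A\times A}|\kappa|\le4\eta+\Gamma\eta+\Gamma/N.
\]
This bound can be made arbitrarily small. Applied to $\{\kappa>c\}$ with weights $(m,1)$, the same lemma finds a pair $(B,D)$ as in (ii) inside any positive set. Alternating exhaustion by these two kinds of sets produces the partitions.
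\end{proof}

For the rest of this section we keep the objects of Lemma~\ref{lem:cancel} and the bound $\Gamma$. For a positive set $A\subset\widetilde\Omega$ write
\[
y_A:=\widetilde T\one_A/|A|,\qquad\kappa(A,w):=\avg_A\kappa(\cdot,w)=\la\widetilde\sigma(w),y_A\ra-a(w).
\]

\begin{corollary}[\bf divergent martingales]\label{cor:mart}
If there is an oscillating system in $Y$, then $Y$ fails the WCM.
\end{corollary}

\begin{proof}
Let $w$ be uniformly distributed on $\widetilde\Omega$. Let $A_m\in\mathcal P_m$ and $B_m\cup D_m\subset A_m$ be the sets from Lemma~\ref{lem:cancel} that contain $w$. Then $y_{A_1},y_{B_1\cup D_1},y_{A_2},\dots$ is a uniformly bounded martingale. The variables $|\kappa(A_m,w)|$ and $\one_{\{w\in D_m\}}(c-\kappa(B_m,w))^+$ have means at most $2^{-m}$, so they tend to zero a.s. The events $\{w\in D_m\}$ are independent with probabilities $1/(m+1)$, so infinitely many of them occur a.s. Thus $\kappa(A_m,w)\to0$ while $\limsup_m\kappa(B_m\cup D_m,w)\ge c$, and $\widetilde\sigma(w)$ diverges along the martingale.
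\end{proof}

Consider a triple $(g,\sigma,\psi)$, where $g\colon[0,1]\to Y_0$ and $\psi\colon[0,1]\to\R$ are Lipschitzian and $\sigma\colon[0,1]\to Y_0^*$ is bounded and weak$^*$ Borel. Its {\em defect} is
\begin{equation}\label{defect}
\Delta(t,s):=\frac{\la\sigma(t),g(s)-g(t)\ra-\psi(s)+\psi(t)}{|s-t|},\qquad s\ne t.
\end{equation}

\begin{theorem}[\bf curves with kinks almost everywhere]\label{thm:curve}
If there is an oscillating system in $Y$, then there is a triple whose defect satisfies
\begin{equation}\label{kink}
\limsup_{s\to t}\Delta(t,s)\le0\quad\mbox{and}\quad\liminf_{s\to t}\Delta(t,s)\le-c/6\quad\mbox{for a.e. }t\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
We construct a random curve and show that almost every realization works.

\smallskip\noindent$\bullet$ {\em Step~{\rm1}: cells and labels.} The only {\em cell} of level $1$ is $[0,1)$. Divide each cell of level $m$ into $n_m$ equal {\em blocks}, where the deterministic integer $n_m$ is chosen in Step~2. Divide each block into a left, a middle, and a right cell of level $m+1$, with lengths in the ratio $m:m:1$. All intervals are closed on the left and open on the right. Let $\ell_m$ be the least length of a cell of level $m$.

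Each cell of level $m$ receives a random {\em label} from $\mathcal P_m$. The first label is a fixed member of $\mathcal P_1$. Given the labels up to level $m$, treat all blocks independently as follows. For a block in a cell labeled $A$, draw one of the pairs $(B,D)$ in $A$ with probability $|B\cup D|/|A|$. Then draw independent uniform points
\[
z_1\in B,\qquad z_2\in A,\qquad z_3\in D.
\]
Label the left, middle, and right cells by the members of $\mathcal P_{m+1}$ containing $z_1$, $z_2$, and $z_3$, respectively. Since $|B|=m|D|$, we have two facts:
\begin{description}
\item[\rm(U1)] The mixture of the laws of $z_1,z_2,z_3$ with weights proportional to $m,m,1$ is uniform on $A$.
\item[\rm(U2)] The laws of $(z_1,z_2)$ and $(z_3,z_2)$ are at most $m+1$ times the uniform law on $A\times A$.
\end{description}
Given the three labels, the points $z_i$ are independent and uniform on those labels.

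\smallskip\noindent$\bullet$ {\em Step~{\rm2}: the curve.} Let $g_m$ be the continuous piecewise affine curve with $g_m(0)=0$ and derivative $y_A$ on each level-$m$ cell labeled $A$. Then $\Lip g_m\le\|\widetilde T\|$. Condition on the labels up to level $m$. The increments of $g_{m+1}-g_m$ over the blocks of a level-$m$ cell $I$ are $|I|/n_m$ times bounded i.i.d.\ vectors. Their law does not depend on $n_m$, and their mean is zero by (U1). The strong law of large numbers in separable Banach spaces and dominated convergence allow us to choose $n_m$ so large that
\[
\E\|g_{m+1}-g_m\|_\infty\le4^{-m}\ell_m.
\]
By the Borel--Cantelli lemma, a.s.\ $\|g_{m+1}-g_m\|_\infty\le2^{-m}\ell_m$ for large $m$. So $g_m$ converges to a Lipschitzian curve $g$, and
\begin{equation}\label{tail}
\|g-g_{m+1}\|_\infty\le2^{-m}\ell_{m+1}\quad\mbox{for large }m.
\end{equation}

\smallskip\noindent$\bullet$ {\em Step~{\rm3}: the functional at a random point.} Let $t$ be uniform on $[0,1)$ and independent of the labels. Let $I_m$ be the level-$m$ cell containing $t$, let $A_m$ be its label, and let $J_m$ be the block of $I_m$ containing $t$. Let $\mathcal F_m$ be generated by $I_m$ and all labels up to level $m$. By (U1), given $\mathcal F_m$, the label $A_{m+1}$ equals a member $A'\subset A_m$ of $\mathcal P_{m+1}$ with probability $|A'|/|A_m|$. Hence $(A_j)_{j\ge m}$ has the same conditional law as the sequence of partition members containing a uniform point of $A_m$. Since the diameters tend to zero, $\bigcap_jA_j$ is a.s.\ a single point $w$, and
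\begin{equation}\label{unif}
\mbox{given $\mathcal F_m$, the point $w$ is uniform on $A_m$.}
\end{equation}
Put $f_m(s):=\la\widetilde\sigma(w),g_m(s)\ra-a(w)s$, and define $f$ from $g$ in the same way. The slope of $f_m$ on a level-$m$ cell labeled $A$ is $\kappa(A,w)$.

\smallskip\noindent$\bullet$ {\em Step~{\rm4}: the slopes near $t$.} We claim that a.s.\ the following hold for all large $m$:
\begin{description}
\item[\rm(E1)] $|f_{m+1}'|\le1/m$ on $I_{m+1}$ and on the cells of $J_m$ adjacent to $I_{m+1}$.
\item[\rm(E2)] If $I_{m+1}$ is the right cell of $J_m$, then $f_{m+1}'\ge c/2$ on the left cell of $J_m$.
\item[\rm(E3)] For every possible $r\ge1$, the mean of $|f_{m+1}'|$ over the first $r$ blocks of $I_m$ to the right of $J_m$ is at most $m^{-3}$. The same holds to the left.
\item[\rm(E4)] The distance from $t$ to the endpoints of $J_m$ is at least $m^{-2}|J_m|$, and its distance to the endpoints of $I_{m+1}$ is at least $m^{-2}|I_{m+1}|$.
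\end{description}
It suffices to show that the probabilities of failure are summable.

By \eqref{unif}, given $\mathcal F_{m+1}$, the expected absolute slope on a level-$(m+1)$ cell labeled $A'$ is at most $\avg_{A'\times A_{m+1}}|\kappa|$. For $I_{m+1}$ itself this is at most $2^{-m-1}$. Of two adjacent cells in a block, one is the middle cell. So (U2) and Lemma~\ref{lem:cancel}(i) bound the expected absolute slope on an adjacent cell by $(m+1)2^{-m}$. Thus (E1) fails with probability $O(m^22^{-m})$.

Similarly, given that $I_{m+1}$ is the right cell, the expectation of $(c-f_{m+1}')^+$ on the left cell is at most $\E(c-\kappa(z_1,z_3))^+\le2^{-m}$. Thus (E2) fails with probability at most $2^{1-m}/c$.

For (E3), condition on $\mathcal F_m$, $I_{m+1}$, the labels in $J_m$, and $w$. By \eqref{unif} at level $m+1$, the labels in the other blocks of $I_m$ retain their independent laws. The means $\xi_1,\xi_2,\dots$ of $|f_{m+1}'|$ over the successive blocks on one side are then i.i.d. By (U1), their expectation is at most $\avg_{A_m}|\kappa(\cdot,w)|$, and the latter has expectation at most $2^{-m}$. For nonnegative i.i.d.\ variables we have the maximal inequality
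\[
\mathbb P\Big(\sup_r\frac{\xi_1+\dots+\xi_r}r>\lambda\Big)\le\frac{\E\xi_1}\lambda.
\]
Hence (E3) fails with probability at most $2m^32^{-m}$. Finally, (E4) fails with probability at most $4m^{-2}$. The claim follows.

\smallskip\noindent$\bullet$ {\em Step~{\rm5}: the kink.} Under (E1)--(E4) we have
\begin{equation}\label{upper}
f_{m+1}(s)-f_{m+1}(t)\le\frac{\Gamma+2}m\,|s-t|\quad\mbox{for all }s\in I_m.
\end{equation}
To see this, split $\int_t^sf_{m+1}'$ according to cells. The cells in (E1) contribute at most $|s-t|/m$. If $t$ is in the right cell of $J_m$, the left cell contributes a nonpositive amount by (E2), because it is traversed backwards. If $t$ is in the left cell, the right cell is reached only after crossing the middle cell, which is $m$ times longer. It therefore contributes at most $\Gamma|s-t|/m$. Lastly, suppose that $s$ lies in the $r$-th block away from $J_m$. Then
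\[
|s-t|\ge(r-1+m^{-2})|J_m|\ge rm^{-2}|J_m|,
\]
and the blocks other than $J_m$ contribute at most $rm^{-3}|J_m|\le|s-t|/m$. This proves \eqref{upper}.

The events that $I_{m+1}$ is the right cell of $J_m$ are independent with probabilities $1/(2m+1)$. So a.s.\ they occur for infinitely many $m$. For such large $m$, let $s_m$ be the left endpoint of $J_m$. The left cell occupies at least one third of $J_m$, and (E1), (E2) give
\begin{equation}\label{lower}
f_{m+1}(s_m)-f_{m+1}(t)\le\Big(-\frac c6+\frac1m\Big)|s_m-t|.
\end{equation}

For $s\in I_m\setminus I_{m+1}$, including $s=s_m$, property (E4) gives $|s-t|\ge m^{-2}\ell_{m+1}$. By \eqref{tail}, replacing $f_{m+1}$ by $f$ in \eqref{upper} and \eqref{lower} causes an error $O(m^22^{-m})|s-t|$. The sets $I_m\setminus I_{m+1}$ with $m$ large cover a punctured neighborhood of $t$. Thus a.s.
\[
\limsup_{s\to t}\frac{f(s)-f(t)}{|s-t|}\le0,\qquad\liminf_{s\to t}\frac{f(s)-f(t)}{|s-t|}\le-\frac c6.
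\]
By Fubini's theorem we can fix labels for which this holds for a.e.\ $t$. Then $w=w(t)$ is an a.e.\ limit of step functions, so it has a Borel version with values in $\widetilde\Omega$. Put $\sigma(t):=\widetilde\sigma(w(t))$ and $\psi(s):=\int_0^sa(w(r))\,dr$. Since $\psi'(t)=a(w(t))$ a.e., we obtain \eqref{kink}.
\end{proof}

\section{Convex Counterexamples and the Characterization}\label{sec:5}

To obtain a convex cost, we must replace the first inequality in \eqref{kink} by the global inequality $\Delta(t,s)<0$. The corrections come from James's theorem \cite{J}: a nonreflexive Banach space admits vectors $u_j$ and functionals $u_i^*$ such that $\|u_j\|\le1$, $\|u_i^*\|\le2$, and
\begin{equation}\label{james}
\la u_i^*,u_j\ra=1\ \mbox{ for }i\le j,\qquad\la u_i^*,u_j\ra=0\ \mbox{ for }i>j.
\end{equation}

\begin{lemma}[\bf sign matrices with small images]\label{lem:james}
Let $Y_0$ be a nonreflexive Banach space, and let $S\colon Y_0\to L^2(0,1)$ and $R\colon Y_0^*\to L^2(0,1)$ be bounded linear operators. For any $N\in\mathbb N$ and $\eta>0$ there are $e_i\in Y_0$ and $e_i^*\in Y_0^*$, $1\le i\le N$, of norm at most $4$ such that
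\[
\la e_i^*,e_j\ra=\sgn(i-j),\qquad\|Se_i\|_2\le\eta,\qquad\|Re_i^*\|_2\le\eta.
\]
\end{lemma}

\begin{proof}
Pass to a subsequence in \eqref{james} along which $Su_j$ and $Ru_j^*$ converge weakly. By Mazur's theorem there are successive finite index sets $F_0^*<F_0<F_1^*<F_1<\cdots$ and convex combinations, of the functionals over $F_i^*$ and of the vectors over $F_j$, whose images lie within $\eta/4$ of the respective limits. Rename these combinations $u_i^*$ and $u_j$, $i,j\ge0$. They still satisfy \eqref{james}. Put
\[
e_j:=u_j+u_{j+1}-2u_0,\qquad e_i^*:=\tfrac12(u_1^*+u_{N+2}^*)-u_{i+1}^*.
\]
The values of $u_1^*$, $u_{N+2}^*$, and $u_{i+1}^*$ at $e_j$ are $2$, $0$, and $1+\sgn(j-i)$, respectively. This gives the required pairings. The coefficients in each definition sum to zero, which gives the bounds on the images.
\end{proof}

\begin{theorem}[\bf convex counterexamples]\label{thm:counter}
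Suppose that there is an oscillating system in $Y$, and let $0<\varepsilon<1$. There are a Lipschitzian convex function $h\colon Y\to\R$, a Lipschitzian curve $g\colon\R\to Y$, and a measurable set $E\subset[0,1]$ with $|E|>1-\varepsilon$ such that, for every $t\in E$,
\[
\hp(h\circ g)(t)\mbox{ is a singleton}\quad\mbox{and}\quad\bigcup_{y^*\in\hp h(g(t))}\hp\la y^*,g\ra(t)=\emptyset.
\]
If $Y$ is separable, $h$ can be chosen G\^ateaux differentiable at $g(t)$ for all $t\in E$.
\end{theorem}

\begin{proof}
Let $(g_0,\sigma_0,\psi_0)$ be the triple from Theorem~\ref{thm:curve}, with defect $\Delta_0$. Let $E_0\subset(0,1)$ be a Borel set of full measure on which \eqref{kink} holds. The curve $g_0$ is not differentiable at any point of $E_0$ where $\psi_0$ is differentiable. Hence $Y_0$ fails the RNP and is not reflexive.

If $Y$ is separable, we may assume that $Y_0=Y$. Indeed, by the Hahn--Banach and Jankov--von Neumann theorems the functionals $\sigma_0(t)$ have, outside a null set, uniformly bounded extensions to $Y$ that are Borel in $t$.

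Choose $\delta_0>0$ with $\Delta_0\le\delta_0$ everywhere, and put $\delta_j:=4^{-j}\delta_0$. Choose $0<\tau_j\le\delta_j/2$ with $\sum_{j\ge1}\tau_j<c/6$.

\smallskip\noindent$\bullet$ {\em Step~{\rm1}: reducing the defect.} We construct triples $(g_j,\sigma_j,\psi_j)$ with defects $\Delta_j$, integers $N_j\ge j$, and Borel sets $E_j\subset E_{j-1}$ with $|E_{j-1}\setminus E_j|<2^{-j-1}\varepsilon$. For $t\in E_j$ and $s\in[0,1]\setminus\{t\}$ they will satisfy
\begin{gather}
\Delta_j(t,s)\le\delta_j,\qquad\limsup_{s'\to t}\Delta_j(t,s')\le0,\label{I1}\\
\Delta_j(t,s)\le\Delta_{j-1}(t,s)+\tau_j,\label{I2}\\
\Delta_j(t,s)\le-\delta_{j-1}+\tau_j\quad\mbox{if }\;|s-t|\ge2/N_j.\label{I3}
\end{gather}
Condition \eqref{I1} holds for $j=0$. Suppose that it holds for $j-1$. For a sufficiently large $N=N_j\ge j$, all $t\in E_{j-1}$ outside a set of arbitrarily small measure satisfy
\begin{equation}\label{small}
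\Delta_{j-1}(t,s)\le\delta_j/2\quad\mbox{if }\;0<|s-t|\le2/N.
\end{equation}
Fix this $N$ and apply Lemma~\ref{lem:james} to the operators
\[
Sy:=\la\sigma_{j-1}(\cdot),y\ra,\qquad Ry^*:=\la y^*,g_{j-1}\ra'.
\]
Divide $[0,1]$ into $N$ equal intervals, and let $L(t)$ be the one containing $t$. Define a continuous curve $v$ with $v(0)=0$ and a step function $\nu$ by setting $v':=e_i$ and $\nu:=e_i^*$ on the $i$-th interval. Then
\begin{equation}\label{gain}
\la\nu(t),v(s)-v(t)\ra=-d(s,L(t)).
\end{equation}
Put $\rho_j:=2\sqrt{\delta_{j-1}}$, $g_j:=g_{j-1}+\rho_jv$, and $\sigma_j:=\sigma_{j-1}+\rho_j\nu$. The cross terms in $\la\sigma_j(t),g_j(s)-g_j(t)\ra$ are
\[
r_t(s):=\rho_j\la\sigma_{j-1}(t),v(s)-v(t)\ra+\rho_j\la\nu(t),g_{j-1}(s)-g_{j-1}(t)\ra.
\]
With $\mathcal M$ denoting the uncentered Hardy--Littlewood maximal operator, we have
\[
|r_t(s)|\le\rho_j\Theta(t)|s-t|,\qquad\mbox{where }\;\Theta:=\sum_{i=1}^N\big(|Se_i|+\mathcal M(Re_i^*)\big).
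\]
The norm $\|\Theta\|_2$ is at most an absolute constant times $N\eta$. Taking $\eta$ small, we find a Borel set $F\subset E_{j-1}$ with $|E_{j-1}\setminus F|<2^{-j-1}\varepsilon$ such that, for $t\in F$, inequality \eqref{small} holds, the derivative $\omega(t):=r_t'(t)$ exists, and $|r_t(s)|\le\tau_j|s-t|/2$ for all $s$.

Put $\omega:=0$ outside $F$ and $\psi_j(s):=\psi_{j-1}(s)+\int_0^s\omega$. Let $E_j$ be a Borel subset of full measure in $F$ on which this integral has derivative $\omega(t)$. By \eqref{gain},
\[
\Delta_j(t,s)=\Delta_{j-1}(t,s)-4\delta_{j-1}\frac{d(s,L(t))}{|s-t|}+\frac{r_t(s)-\int_t^s\omega}{|s-t|}.
\]
For $t\in E_j$ the last term is at most $\tau_j$ in absolute value and tends to zero as $s\to t$. This gives \eqref{I2} and the second part of \eqref{I1}. If $|s-t|\ge2/N$, then $d(s,L(t))\ge|s-t|/2$, which gives \eqref{I3}. The first part of \eqref{I1} follows from \eqref{I2}, \eqref{I3}, and \eqref{small}.

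\smallskip\noindent$\bullet$ {\em Step~{\rm2}: passing to the limit.} The series $\sum\rho_j$ and $\sum\tau_j$ converge. So $g_j$ and $\psi_j$ converge in the Lipschitz norm, and $\sigma_j$ converges uniformly. Let $(g,\sigma,\psi)$ be the limiting triple and $\Delta$ its defect. For $t\in\bigcap_jE_j$ and $s\ne t$, choose $j$ with $2/N_j\le|s-t|$. Then \eqref{I2}, \eqref{I3}, and \eqref{kink} yield
\begin{equation}\label{final}
\Delta(t,s)\le-\delta_{j-1}+\sum_{l\ge j}\tau_l<0,\qquad\liminf_{s\to t}\Delta(t,s)\le-\frac c6+\sum_{l\ge1}\tau_l<0.
\end{equation}

\smallskip\noindent$\bullet$ {\em Step~{\rm3}: the convex cost.} By Lusin's theorem there is a compact set $E'\subset\bigcap_jE_j$ with $|E'|>1-\varepsilon$ on which $\sigma$ is weak$^*$ continuous. Define
\[
h(y):=\max_{t\in E'}\big[\la\sigma(t),y-g(t)\ra+\psi(t)\big],\qquad y\in Y_0.
\]
The bracket is jointly continuous in $(t,y)$, and $h$ is convex and Lipschitzian. At $y=g(s)$ with $s\in E'$, the bracket equals $\psi(s)+\Delta(t,s)|s-t|$ for $t\ne s$. By \eqref{final}, the unique maximizer is $t=s$. For $u\in Y_0$, any maximizers $t_\lambda$ at $g(s)+\lambda u$ therefore tend to $s$ as $\lambda\downarrow0$. They satisfy
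\[
\la\sigma(s),u\ra\le\lambda^{-1}\big[h(g(s)+\lambda u)-h(g(s))\big]\le\la\sigma(t_\lambda),u\ra.
\]
Thus $h$ has G\^ateaux derivative $\sigma(s)$ at $g(s)$.

Extend $h$ to $Y$ by $y\mapsto\inf_{u\in Y_0}[h(u)+(\Lip h)\|y-u\|]$, and extend $g$ continuously by constants outside $[0,1]$. For $t\in E'$, every $y^*\in\hp h(g(t))$ restricts to $\sigma(t)$ on $Y_0$. Hence $\la y^*,g\ra=\la\sigma(t),g\ra$.

Let $E$ consist of the points of $E'$ at which $h\circ g$ and $\psi$ are differentiable, so that $|E|=|E'|$. For $t\in E$ the set $\hp(h\circ g)(t)$ is a singleton. By the first part of \eqref{final}, the function $\la\sigma(t),g\ra-\psi$ has a local maximum at $t$, so its only possible regular subgradient there is $0$. The second part of \eqref{final} excludes $0$. Therefore $\hp\la\sigma(t),g\ra(t)=\emptyset$.
\end{proof}

We can now state the main result.

\begin{theorem}[\bf characterization of decision spaces]\label{thm:main}
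For a real Banach space $Y$ the following are equivalent:
\begin{description}
\item[\bf(i)] $Y$ has the WCM.
\item[\bf(ii)] For every $n$, all Lipschitzian mappings $\R^n\to Y$ are scalarly differentiable almost everywhere.
\item[\bf(iii)] For every $n$, $\varphi\colon\R^n\times Y\to\bar\R$, and $G\colon\R^n\rightrightarrows Y$, there is a null set $Z$ such that \eqref{F1} and \eqref{F2} hold whenever $\bar x\notin Z$, $\mu(\bar x)$ is finite, $\bar y\in M(\bar x)$, $\hp\varphi(\bar x,\bar y)\ne\emptyset$, and {\rm(a)} is satisfied.
\item[\bf(iv)] For every Lipschitzian convex $h\colon Y\to\R$ and every Lipschitzian $g\colon\R\to Y$, the chain rule \eqref{CR} holds almost everywhere.
\end{description}
If $Y$ is separable, ``{\rm(a)}'' in {\rm(iii)} may be replaced by ``{\rm(a)} or {\rm(b)}''.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:no-osc}(ii) and Corollary~\ref{cor:mart}, property (i) is equivalent to the absence of oscillating systems. That absence implies (ii) by Lemma~\ref{lem:no-osc}(i). Theorem~\ref{thm:exact} shows that (ii) implies both versions of (iii). Taking $G=g$ and $\varphi(x,y)=h(y)$ gives (iv). Finally, (iv) excludes oscillating systems by Theorem~\ref{thm:counter}.
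\end{proof}

\begin{corollary}[\bf classical spaces]\label{cor:spaces}
The properties in Theorem~{\rm\ref{thm:main}} hold in Asplund spaces, in spaces with the RNP, and in closed subspaces of finite products of such spaces. In a weakly sequentially complete space they hold if and only if the space has the RNP. In $C(K)$, with $K$ compact Hausdorff, they hold if and only if $K$ is scattered.
\end{corollary}

\begin{proof}
The RNP is equivalent to the a.s.\ norm convergence of uniformly bounded martingales \cite[Chapter~V]{DU}. In an Asplund space a martingale lies in a subspace with separable dual, and we apply Doob's theorem to a countable norm dense set of functionals. The WCM clearly passes to closed subspaces and finite products.

Let $Y$ be weakly sequentially complete with the WCM. A uniformly bounded martingale then has an a.s.\ weak limit $W$, which is strongly measurable by Pettis's theorem. Testing with functionals gives $W_m=\E[W|\mathcal F_m]$. Hence the martingale converges in norm a.s., and $Y$ has the RNP. In particular, $L^1(0,1)$ fails the WCM.

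If $K$ is scattered, then $C(K)$ is Asplund \cite{DGZ}. Otherwise $K$ maps continuously onto $[0,1]$, so $C(K)$ contains $C[0,1]$ and hence $L^1(0,1)$.
\end{proof}

In $L^1$ the counterexample can be written down using the classical nowhere differentiable curve.

\begin{example}[\bf failure at every parameter]\label{ex:L1}
Let $Y=L^1(0,1)$. Let $g(t):=\one_{(0,t)}$ for $t\in[0,1]$, extended by constants, and put
\[
h(y):=\max_{s\in[0,1]}\Big[\int_0^sy-\int_s^1y-s\Big].
\]
At $y=g(t)$ with $t\in[0,1]$ the bracket equals $-|s-t|$. Thus $h\circ g\equiv0$, and $h$ has G\^ateaux derivative $y_t^*:=\one_{(0,t)}-\one_{(t,1)}$ at $g(t)$. We have $\la y_t^*,g(s)\ra=t-|s-t|$ for $s\in[0,1]$. So at every $t\in(0,1)$ the left-hand side of \eqref{CR} is $\{0\}$ and the right-hand side is empty.
\end{example}

\begin{remark}[\bf comparison with known calculus]
For Lipschitzian $h$ and $g$, the sets $X\times\epi h$ and $\gph g\times\R$ always satisfy $(Q_1)$. Indeed, the point $(x,g(x),\max\{r,h(g(x))\})$ lies in both sets. In the sum norm its distance from $(x,y,r)$ is at most $(1+\Lip h)\|y-g(x)\|+(h(y)-r)^+$, and each term is bounded by a multiple of the distance to one of the sets. Consequently, in every Banach space without the WCM, condition $(Q_2)$ in \cite[Theorems~4.4 and 5.4]{HLM} cannot be replaced by $(Q_1)$, even for convex costs and even after discarding a null set. If the space is also separable, the Fr\'echet differentiability of the cost in \cite[Theorems~4.1 and 5.1]{HLM} cannot be weakened to G\^ateaux differentiability in the same sense.

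Other related results work at a prescribed point. They include the finite-dimensional rules under calmness and inner calmness$^*$ in \cite{BM}, the Dini--Hadamard chain rule in normed spaces in \cite{MM}, and the directional estimates for value functions in Asplund spaces in \cite{MY}. We know of no earlier characterization of the spaces in which \eqref{F1} or \eqref{CR} holds almost everywhere.
\end{remark}

\begin{remark}[\bf origins of the methods]
Building Lipschitzian curves from martingales is the standard way to obtain nondifferentiable curves in spaces without the RNP \cite[Chapter~5]{BL}. It does not by itself give the one-sided bound in \eqref{kink}. Property \eqref{const} is a diagonal relative of the virtual continuity of Vershik, Zatitskiy, and Petrov \cite{VZP}. Our use of Ramsey's theorem resembles the construction of self-regular vertex sets in graph theory; see Conlon and Fox \cite{CF}. Lemma~\ref{lem:cancel} is needed because our kernels are not symmetric.
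\end{remark}

\section{Generic Chain Rules in Asplund Spaces}\label{sec:6}

If $X$ is an arbitrary Banach space, one may ask for \eqref{CR} on a residual set. This question is much easier and leads to a smaller class of spaces. We use two known facts. First, let $Y$ be Asplund and $U$ completely metrizable. Every weak$^*$ upper semicontinuous mapping $U\rightrightarrows Y^*$ with nonempty weak$^*$ compact values contains a minimal mapping of this kind, and the latter is single-valued and norm upper semicontinuous at every point of a dense $G_\delta$ set \cite{CK}. Second, every non-Asplund Banach space has an equivalent norm that is nowhere Fr\'echet differentiable \cite[Section~I.5]{DGZ}.

\begin{theorem}[\bf generic exactness]\label{thm:generic}
If $Y$ is Asplund, then for every continuous convex $h\colon Y\to\R$ and every locally Lipschitzian $g\colon U\to Y$ on a nonempty open subset of a Banach space, \eqref{CR} holds on a dense $G_\delta$ subset of $U$. If $Y$ is not Asplund, there are such $h$ and $g$, with $U=Y\setminus\{0\}$, for which \eqref{CR} fails at every point.
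\end{theorem}

\begin{proof}
Let $Y$ be Asplund. Apply the first fact to $x\mapsto\hp h(g(x))$, and take any selection $x\mapsto y_x^*$ of the minimal mapping. At a point $\bar x$ of the resulting $G_\delta$ set, convexity gives
\[
0\le h(g(x))-h(g(\bar x))-\la y_{\bar x}^*,g(x)-g(\bar x)\ra\le\la y_x^*-y_{\bar x}^*,g(x)-g(\bar x)\ra=o(\|x-\bar x\|).
\]
Hence $\hp(h\circ g)(\bar x)=\hp\la y_{\bar x}^*,g\ra(\bar x)$. The inclusion ``$\supset$'' in \eqref{CR} follows from the subgradient inequality, so \eqref{CR} holds.

If $Y$ is not Asplund, let $h$ be a norm given by the second fact and put $g(x):=x/h(x)$. Then $h\circ g\equiv1$. If \eqref{CR} held at $\bar x$, some $y^*\in\hp h(g(\bar x))=\hp h(\bar x)$ would satisfy $\la y^*,x\ra/h(x)\ge1-o(\|x-\bar x\|)$. This gives $0\le h(x)-\la y^*,x\ra\le o(\|x-\bar x\|)$, so $h$ would be Fr\'echet differentiable at $\bar x$, a contradiction.
\end{proof}

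Since $\ell^1$ has the RNP but is not Asplund, the chain rule can fail everywhere in a space with the WCM once the parameter is infinite-dimensional.

\section{Conclusions}\label{sec:7}

For finite-dimensional parameters, semilocally nearly-isolated calm constraints, and regularly subdifferentiable costs, the metric qualification condition can be omitted from the exact formulas almost everywhere precisely when the decision space has the WCM. Outside this class the formulas fail already for one parameter, a single-valued Lipschitzian constraint, and a Lipschitzian convex cost.

We leave two questions open. Theorem~\ref{thm:counter} gives failure on a subset of $[0,1]$ of measure arbitrarily close to one, and we do not know which spaces admit failure at every point, as $L^1$ does. It would also be useful to find conditions on $G$ under which an upper Lipschitzian selection of solutions suffices in Theorem~\ref{thm:exact}; Example~\ref{ex:ess} shows that some condition is needed.

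\begin{thebibliography}{99}\small
\bibitem{ADM} L. Ambrosio and G. Dal Maso, A general chain rule for distributional derivatives, {\em Proc. Amer. Math. Soc.} 108 (1990), 691--702.
\bibitem{BM} M. Benko and P. Mehlitz, Calmness and calculus: two basic patterns, arXiv:2008.07114.
\bibitem{BL} Y. Benyamini and J. Lindenstrauss, {\em Geometric Nonlinear Functional Analysis}, Vol.~1, AMS, 2000.
\bibitem{Br} H. Br\'ezis, {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{CK} J. P. R. Christensen and P. S. Kenderov, Dense strong continuity of mappings and the Radon--Nikod\'ym property, {\em Math. Scand.} 54 (1984), 70--78.
\bibitem{CF} D. Conlon and J. Fox, Bounds for graph regularity and removal lemmas, {\em Geom. Funct. Anal.} 22 (2012), 1191--1256.
\bibitem{DGJKM} W. J. Davis, N. Ghoussoub, W. B. Johnson, S. Kwapie\'n, and B. Maurey, Weak convergence of vector valued martingales, in {\em Probability in Banach Spaces 6}, Birkh\"auser, 1990.
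\bibitem{DGZ} R. Deville, G. Godefroy, and V. Zizler, {\em Smoothness and Renormings in Banach Spaces}, Longman, 1993.
\bibitem{DU} J. Diestel and J. J. Uhl, {\em Vector Measures}, AMS, 1977.
\bibitem{HLM} L. P. Hai, F. Lara, and B. S. Mordukhovich, Regular subgradients of marginal functions with applications to calculus and bilevel programming, arXiv:2405.20737.
\bibitem{J} R. C. James, Weak compactness and reflexivity, {\em Israel J. Math.} 2 (1964), 101--119.
\bibitem{JLS} W. B. Johnson, J. Lindenstrauss, and G. Schechtman, Extensions of Lipschitz maps into Banach spaces, {\em Israel J. Math.} 54 (1986), 129--138.
\bibitem{Ke} A. S. Kechris, {\em Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{KM} J. Kol\'a\v r and O. Maleva, Chain rule for pointwise Lipschitz mappings, arXiv:2504.14385.
\bibitem{MY} W. Mao and J. J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241.
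\bibitem{MM} A. Mohammadi and B. S. Mordukhovich, Variational analysis in normed spaces with applications to constrained optimization, arXiv:2006.00462.
\bibitem{MNY} B. S. Mordukhovich, N. M. Nam, and N. D. Yen, Subgradients of marginal functions in parametric mathematical programming, {\em Math. Program.} 116 (2009), 369--396.
\bibitem{VZP} A. M. Vershik, P. B. Zatitskiy, and F. V. Petrov, Virtual continuity of measurable functions and its applications, {\em Russian Math. Surveys} 69 (2014), 1031--1063.
\end{thebibliography}

\end{document}
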